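# Data-Based Predictive Control of Generic Linear Networks with Mismatched Communication and Coupling Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed data-based predictive control describes a linear network by one Hankel matrix per agent, and presumes that each agent measures the nodes that act on it. We ask what happens when the agents measure other nodes instead. We consider $n$ scalar agents with generic weights on an $(m+1)$-connected coupling graph, and noise-free, persistently exciting data. Of the agents, $m<n/2$ are actuated, and each of these has at least $m$ communication neighbors. In this setting, the answer does not depend on the coupling graph. We characterize the communication graphs for which the local Hankel matrices describe exactly the network trajectories, once the last $n^2$ samples are discarded. We also characterize those for which the distributed control problem, with initial and terminal windows of length $n$, has the same feasible trajectories as the model-based one for every horizon. Every $m$-connected communication graph has both properties, even if it shares no edge with the coupling graph.

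## I. Introduction

Data-based methods are attractive for network systems because they spare the designer from modeling how the nodes interact. Their distributed versions, however, still rely on a substantial piece of the model: each agent must know which nodes act on it, and must communicate with all of them. In practice, communication links are placed according to cost and proximity, and some physical couplings are long-range or unknown. An agent that misses one of its physical neighbors cannot even write its own state equation in the variables it measures. This raises the question of whether the agents can still, collectively, predict and control the network.

*Literature Review:* The fundamental lemma [2] parameterizes the trajectories of a controllable linear system by a Hankel matrix of data, and underlies data-based predictive control [3], [4]. Allibhoy and Cortés [1] replace this matrix by local ones, built from the states of each agent and its neighbors. They show that the resulting problem is equivalent to the finite-horizon Linear Quadratic Regulator (LQR) when one graph describes both coupling and communication. The localized scheme of [5] also gives each agent the data of its physical neighbors. The work [6] recovers an interconnected behavior from its projections onto the subsystems, using knowledge of the interconnection. Connectivity is known to govern whether a node can recover unknown inputs from the states of its physical neighbors [7], [8]. We are not aware of conditions for local Hankel matrices to determine a network when the two graphs are unrelated.

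Our tools come from geometry. Whether a generic point configuration is determined by overlapping views of it is decided by a counting condition due to Whiteley [9], which is also an instance of a formula of Lovász [10], as extended in [11]. Building on the rubber band embeddings of [12], the work [13] shows that neighborhoods in a sufficiently connected graph provide enough views. These results concern one generic configuration. A dynamical system produces a curve of configurations, one for each complex frequency, and a single exceptional point on it creates a false trajectory. Exceptional positions of frameworks are classically studied through the pure condition [14]. Here we need to decide when they have codimension at least two.

*Statement of Contributions:* We study the representation of [1] with separate coupling and communication graphs.¹ We assume scalar agents, generic weights, exact and persistently exciting data, an $(m+1)$-connected coupling graph, and $m<n/2$ actuated agents with at least $m$ communication neighbors each. We first show that the curve of mode shapes of the network avoids any given algebraic set of codimension two and meets any given hypersurface. We then characterize when the configurations not determined by the agents' views have codimension at least two. Strict inequality in Whiteley's count is not enough, and we identify the only other obstruction. This yields a necessary and sufficient condition on the communication graph for the representation to be exact up to a final margin of $n^2$ samples. For predictive control with initial and terminal windows of length $n$, we show that Whiteley's count alone is necessary and sufficient for the feasible sets to be correct. Finally, we prove that $m$-connected communication graphs satisfy both conditions, and that neither connectivity bound for exact representation can be lowered.

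> ¹ We write $[a,b]=\{a,\dots,b\}$. For a vector or matrix $M$, $M_F$ consists of the rows indexed by $F$, and $L_F=\{\xi_F:\xi\in L\}$ for a subspace $L$. The matrix $\mathcal H_\tau(w)$ has as columns the windows of $\tau$ consecutive samples of $w$. A graph is $k$-connected if it has more than $k$ nodes and stays connected after deleting fewer than $k$ of them. The Grassmannian of $k$-dimensional subspaces of $\mathbb C^n$ is $\mathrm{Gr}(k,n)$. A property is *generic* if it holds outside a proper algebraic subset of the parameter space, and hence for almost all real parameters. Transposes never involve conjugation.

## II. Preliminaries

A signal $u$ is *persistently exciting of order* $k$ if $\mathcal H_k(u)$ has full row rank.

**Lemma II.1** *(Fundamental Lemma [2]):* Let $(A,B)$ be controllable with $n$ states, and let $w^d=(u^d,x^d)$ be a trajectory with $u^d$ persistently exciting of order $n+\tau$. Then $\operatorname{im}\mathcal H_\tau(w^d)$ is the set of all trajectories of length $\tau$.

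The next fact is a standard use of the subspace iteration of [15].

**Lemma II.2** *(Systems Without Exponential Solutions):* Let $\mathcal W$ be a subspace of $\mathbb C^k$, and suppose that $(\lambda E-J)z\neq0$ for all $\lambda\in\mathbb C$ and all nonzero $z\in\mathcal W$. If $r\ge\dim\mathcal W$ and $z:[0,r]\to\mathcal W$ satisfies $Ez(t+1)=Jz(t)$, then $z(0)=0$.

*Proof.* Let $\mathcal W_0=\mathcal W$ and $\mathcal W_{j+1}=\{z\in\mathcal W: Jz\in E\mathcal W_j\}$. These spaces decrease, so $\mathcal W_{r+1}=\mathcal W_r$, and $z(0)\in\mathcal W_r$. There is then a linear map $M$ of $\mathcal W_r$ into itself with $EMz=Jz$. An eigenvector of $M$ would contradict the hypothesis, so $\mathcal W_r=\{0\}$. ∎

We use standard facts on the dimension of algebraic sets and of the fibers of algebraic maps. We also use that every hypersurface of a Grassmannian is the zero set of one homogeneous polynomial in the Plücker coordinates [16, Ch. 3].

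## III. Problem Formulation

Consider agents $\mathcal V=[1,n]$ with scalar states. The agents in $S\subset\mathcal V$, with $|S|=m\ge1$, have one input each, and $U=\mathcal V\setminus S$. There are two undirected graphs on $\mathcal V$, the *coupling graph* $\mathcal G_p$ and the *communication graph* $\mathcal G_c$. Let $G_i$ and $F_i$ consist of $i$ and its neighbors in $\mathcal G_p$ and $\mathcal G_c$, respectively. The dynamics are

$$
x(t+1)=Ax(t)+Bu(t), \tag{1}
$$

where the $A_{ij}$ with $j\in G_i$ are independent real parameters and all other entries of $A$ vanish. After rescaling the inputs, the columns of $B$ are the unit vectors $e_i$, $i\in S$.

Agent $i$ measures $w_i=(u_i,x_{F_i})$ if $i\in S$, and $w_i=x_{F_i}$ otherwise. It holds these components $w_i^d$ of one sample trajectory $w^d$, and knows neither $A$ nor $\mathcal G_p$. As in [1], the agents accept as predictions the signals $w=(u,x)$ of length $\tau$ in

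$$
\mathcal D_\tau=\{w:\ w_i\in\operatorname{im}\mathcal H_\tau(w_i^d)\text{ for all }i\in\mathcal V\}.
$$

We make the following assumption throughout, unless stated otherwise.

**Assumption III.1.**

1. The graph $\mathcal G_p$ is $(m+1)$-connected and $n>2m$.
2. Each actuated agent has at least $m$ neighbors in $\mathcal G_c$.
3. Whenever $\mathcal D_\tau$ is used, $u^d$ is persistently exciting of order $n+\tau$.

If $(A,B)$ is controllable, Lemma II.1 gives

$$
w\in\mathcal D_\tau\iff\text{for each $i$, some trajectory $(u^i,x^i)$ of (1) agrees with $w$ on what agent $i$ measures.} \tag{2}
$$

We call $(u^i,x^i)$ the *explanation* of agent $i$. Every trajectory belongs to $\mathcal D_\tau$, and [1] shows the converse when $\mathcal G_c=\mathcal G_p$. In general, different agents may have different explanations, and $\mathcal D_\tau$ may contain signals that violate (1). Our goal is to determine for which $\mathcal G_c$ this happens, and when it affects the control problem.

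## IV. Data-Based Representation over Mismatched Graphs

Here we analyze exponential trajectories, first through the coupling graph and then through the communication graph, before returning to the time domain.

### A. Mode Shapes of the Network

A sequence $x$ is the state of a trajectory of (1) if and only if $x_U(t+1)=A_Ux(t)$, since the remaining equations only determine $u$. Define

$$
R(\lambda)=\lambda I_U-A_U,\qquad L(\lambda)=\ker R(\lambda)\subseteq\mathbb C^n .
$$

Thus $L(\lambda)$ consists of the *mode shapes* $\xi$ for which $\lambda^t\xi$ is a complex state trajectory. Let $\mathcal R$ be the space of complex $U\times\mathcal V$ matrices whose row $j$ is supported on $G_j$. For complex $A$, the map $(A,\lambda)\mapsto R(\lambda)$ is linear and onto $\mathcal R$.

Our first result adapts the argument of [12], [13].

**Lemma IV.1** *(Sparse Matrices Have Generic Kernels):* Fix $v\in U$, and let $R'$ be obtained from $R\in\mathcal R$ by deleting row $v$. For generic $R'$, the space $Q=\ker R'$ has dimension $m+1$, and every linear functional on $Q$ is the restriction of a row supported on $G_v$. Moreover, the map $R'\mapsto Q$ has dense image in $\mathrm{Gr}(m+1,n)$.

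*Proof.* Let $S'=S\cup\{v\}$ and $U'=U\setminus\{v\}$, and let $R''$ be the square block of $R'$ with columns in $U'$. When $R''$ is invertible, $Q=\operatorname{im}q$ for a unique $q\in\mathbb C^{n\times(m+1)}$ with $q_{S'}=I$.

We claim that, generically, $q_{G_j}$ has rank $m+1$ for every $j$. It suffices to give one example for each $j$. By Menger's theorem, $\mathcal G_p$ contains $m+1$ disjoint paths from $S'$ to $G_j$, some possibly of length zero. Let row $k\in U'$ of $R'$ be $(e_k-e_{k'})^{\mathsf T}$ if $k$ has a predecessor $k'$ on one of the paths, and $e_k^{\mathsf T}$ otherwise. Then $R''$ is invertible and the columns of $q$ are the indicator vectors of the paths, which proves the claim. The case $j=v$ gives the statement on functionals.

Differentiating $R'q=0$ gives $\dot q_{U'}=-(R'')^{-1}\dot R'q$. Row $j$ of $\dot R'q$ is an arbitrary combination of the rows of $q_{G_j}$, and is therefore arbitrary. Hence $R'\mapsto Q$ has a surjective differential, and its image is dense. ∎

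We next describe how the whole curve $\lambda\mapsto L(\lambda)$ sits in the Grassmannian.

**Proposition IV.2** *(Position of the Mode Shapes):* Let $Z\subseteq\mathrm{Gr}(m,n)$ be a closed algebraic set of codimension $c$. For generic $A$, the matrix $R(\lambda)$ has full row rank for all $\lambda\in\mathbb C$, and the set $\{\lambda\in\mathbb C:L(\lambda)\in Z\}$ is

1. finite if $c\ge1$;
2. empty if $c\ge2$;
3. nonempty if $c\le1$.

*Proof.* Let $Z^*$ be the closed algebraic set of $U\times\mathcal V$ matrices that are rank deficient or have their kernel in $Z$. Among the pairs $L\subset Q$ of dimensions $m$ and $m+1$, those with $L\in Z$ have codimension $c$. Hence, for generic $Q$, the functionals on $Q$ that are zero or have their kernel in $Z$ form a set of codimension at least $\min\{c,2\}$. Lemma IV.1 then gives the following property:

$(\ast)$ For each $v\in U$ and generic $R'$, the choices of row $v$ that put $R\in\mathcal R$ in $Z^*$ have codimension at least $\min\{c,2\}$.

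If $c\ge1$, then $R(0)\notin Z^*$ for generic $A$. The line $\lambda\mapsto R(\lambda)$ thus meets $Z^*$ in finitely many points, proving 1).

Let $c\ge2$, and suppose that $Z^*\cap\mathcal R$ contains the zero set of a nonconstant polynomial on $\mathcal R$. This polynomial depends on some row $v$, and still does so when generic values are substituted for the other rows. This contradicts $(\ast)$. Hence the pairs $(A,\lambda)$ with $R(\lambda)\in Z^*$ have codimension at least two, and their projection onto $A$ lies in a proper algebraic set. This proves 2). Taking $Z=\emptyset$ gives the claim on the rank.

For 3), we may assume that $Z$ is a hypersurface. The Plücker coordinates of $\ker R$ are, up to signs, the maximal minors of $R$. Hence $Z^*=\{f=0\}$ for a nonzero polynomial $f$ satisfying

$$
f(MR)=(\det M)^rf(R) \tag{3}
$$

for all square $M$ and some $r\ge1$. This polynomial involves some column $v\in U$. Indeed, since $n-m>m$, the $m$ columns of any $R$ indexed by $S$ are fixed by some $M$ with $\det M=2$. If $f$ depended on these columns only, (3) would force $f=0$. Permuting rows, we conclude that $f_v:=\partial f/\partial R_{vv}$ is not the zero polynomial.

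By (3), whether $f_v$ vanishes identically as a function of row $v$, for a given $R'$ of full rank, depends only on $Q=\ker R'$. For generic $Q$, it does not. Again by (3), this function depends on row $v$ only through its restriction to $Q$. Lemma IV.1 therefore shows that $f_v$ does not vanish identically on $\mathcal R$. Now

$$
\frac{d}{d\lambda}f(R(\lambda))=\sum_{j\in U}\frac{\partial f}{\partial R_{jj}}(R(\lambda)).
$$

The $j$th term is homogeneous of degree $r-1$ in row $j$ and of degree $r$ in each other row, so the terms cannot cancel identically on $\mathcal R$. For generic $A$, the polynomial $f(R(\lambda))$ is thus nonconstant and has a root. ∎

### B. Gluing Local Views of a Subspace

Let $\mathcal I=\{i:|F_i|\ge m+1\}$, which contains $S$. For $P\subseteq\mathcal I$, let $F_P=\bigcup_{i\in P}F_i$. To a partition $\mathcal P$ of $\mathcal I$ we associate

$$
\sigma(\mathcal P)=\sum_{P\in\mathcal P}(|F_P|-m)-(n-m),\qquad
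\kappa(\mathcal P)=\max_{X\subseteq\mathcal V,\ |X|=m}\big|\{P\in\mathcal P:X\subseteq F_P\}\big|.
$$

Informally, the group $P$ knows $|F_P|-m$ equations and the network obeys $n-m$, so $\sigma$ is the surplus of equations. The number $\kappa$ counts how many groups measure the same $m$ nodes. We consider two conditions, which involve only $\mathcal G_c$ and $m$:

- **(C1)** $\sigma(\mathcal P)\ge0$ for every partition $\mathcal P$ of $\mathcal I$.
- **(C2)** (C1) holds, and $\sigma(\mathcal P)\ge\max\{1,\kappa(\mathcal P)-1\}$ whenever $|\mathcal P|\ge2$.

For the partition with one part, (C1) says that the sets $F_i$, $i\in\mathcal I$, cover $\mathcal V$.

Let $L=\operatorname{im}p$, with $p\in\mathbb C^{n\times m}$. We call $L$ *nondegenerate* if any $m-1$ rows of $p$ are independent and any $m+1$ rows have rank $m$. This fails on an algebraic set of codimension two. We call $L$ *rigid* if it is nondegenerate and contains every $\xi\in\mathbb C^n$ for which the equations

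$$
\xi_{F_i}=p_{F_i}\phi_i,\qquad i\in\mathcal I, \tag{4}
$$

have a solution $\phi_i\in\mathbb C^m$. A nondegenerate $L$ fails to be rigid exactly when the solutions $(\xi,\phi)$ of (4) form a space of dimension greater than $m$. Hence the subspaces that are not rigid form a closed algebraic set $Z_c$.

The first part of the next result is known [9], [11], and is recovered on the way to the second.

**Proposition IV.3** *(Size of the Exceptional Set):*

1. $Z_c\neq\mathrm{Gr}(m,n)$ if and only if (C1) holds.
2. $Z_c$ has codimension at least two if and only if (C2) holds.

*Proof.* We work in the space of matrices $p$, which does not affect the codimensions in question. For nondegenerate $p$ and nonempty $P\subseteq\mathcal I$, the space

$$
K_P=\{\omega\in\mathbb C^n:\ \operatorname{supp}\omega\subseteq F_P,\ \omega^{\mathsf T}p=0\}
$$

has dimension $|F_P|-m$, and $\xi_{F_P}\in L_{F_P}$ if and only if $K_P$ annihilates $\xi$. Consequently, $L$ is not rigid if some partition satisfies

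$$
\dim\sum_{P\in\mathcal P}K_P<n-m. \tag{5}
$$

*Necessity.* If $\sigma(\mathcal P)<0$, then (5) holds for every nondegenerate $p$, so no subspace is rigid. Suppose that (C1) holds and that $\mathcal P$, with $k\ge2$ parts, violates (C2).

If $\sigma(\mathcal P)=0$, assign a vector $\phi_P\in\mathbb C^m$ to each part, with $\phi_{P_0}=0$ for one of them. For each node $v$, require $p_v\phi_P$ to be the same for all $P$ with $v\in F_P$. These are $\sum_P|F_P|-n=m(k-1)$ linear equations in $m(k-1)$ unknowns. Their determinant is zero or homogeneous of positive degree in $p$, so it vanishes on a set of codimension at most one. At a nondegenerate point of this set, a nonzero solution defines a nonzero $\xi$ that satisfies (4) and vanishes on $F_{P_0}$. By nondegeneracy, $\xi\notin L$.

If $\kappa(\mathcal P)\ge\sigma(\mathcal P)+2$, let $X$ attain the maximum defining $\kappa$. At a nondegenerate point of the hypersurface $\det p_X=0$, a dependency among the rows of $p_X$ belongs to $\kappa(\mathcal P)$ of the spaces $K_P$. Their sum then has dimension at most $n-m+\sigma(\mathcal P)-(\kappa(\mathcal P)-1)$, and (5) holds. In both cases, $Z_c$ contains a hypersurface.

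*Sufficiency.* Assume (C1), and let $Y$ be an irreducible component of $Z_c$ of codimension at most one. On a dense open subset of $Y$, the set $Y$ is smooth, $p$ is nondegenerate, and the solution space of (4) has constant dimension. Locally on $Y$, we can therefore choose a solution $(\xi,\phi)$ depending holomorphically on $p$, with $\xi\notin L$. After passing to a smaller open set, each difference $\phi_i-\phi_j$ vanishes identically or nowhere.

Partition $\mathcal I$ according to the value of $\phi_i$. This gives a partition $\mathcal P$ and distinct vectors $\phi_P$ with

$$
\xi_{F_P}=p_{F_P}\phi_P,\qquad P\in\mathcal P. \tag{6}
$$

Since the $F_i$ cover $\mathcal V$ and $\xi\notin L$, there are at least two parts. Fix a point $p$ of this open set, and let

$$
\Omega=\Big\{(\omega_P)\in\prod_{P}K_P:\ \sum_P\omega_P=0\Big\},\qquad d=\dim\Omega .
$$

All $K_P$ annihilate the $(m+1)$-dimensional space $L+\mathbb C\xi$, so

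$$
d\ge\sum_P(|F_P|-m)-(n-m-1)=\sigma(\mathcal P)+1 . \tag{7}
$$

We now pair these dependencies with variations of $p$, as is customary for stresses in rigidity theory. Differentiate (6) along a tangent vector $\dot p$ of $Y$, multiply by $\omega_P^{\mathsf T}$, and sum over $P$. For $\omega\in\Omega$, the terms in $\dot\xi$ and $\dot\phi_P$ vanish, leaving $\sum_P\omega_P^{\mathsf T}\dot p\,\phi_P=0$. Thus the linear map

$$
\Theta:\Omega\to\mathbb C^{n\times m},\qquad\Theta(\omega)=\sum_P\omega_P\phi_P^{\mathsf T},
$$

takes values in the annihilator of the tangent space of $Y$. Its kernel $\Omega_1$ has codimension at most $\operatorname{codim}Y$ in $\Omega$.

For $a\in\mathbb C^m$, let $\Lambda_a$ be the operator on $\prod_PK_P$ that multiplies $\omega_P$ by $a^{\mathsf T}\phi_P$. The components of $\Lambda_a\omega$ sum to $\Theta(\omega)a$, so

$$
\Lambda_a\Omega_1\subseteq\Omega\qquad\text{for all }a\in\mathbb C^m. \tag{8}
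$$

Fix $a$ such that the numbers $c_P=a^{\mathsf T}\phi_P$ are distinct, and write $\Lambda=\Lambda_a$. An eigenvector of $\Lambda$ has only one nonzero component, so it cannot belong to $\Omega$. Since $d\ge1$, (8) forces $\Omega_1\neq\Omega$. Hence $Y$ is a hypersurface, which proves 1), and $\dim\Omega_1=d-1$.

Now assume (C2), so that $d\ge2$ by (7). Choose a functional $\theta$ on $\prod_PK_P$ with $\Omega\cap\ker\theta=\Omega_1$. The $d-1$ equations $\theta(\Lambda^j\omega)=0$, $j\in[0,d-2]$, have a nonzero solution $\omega\in\Omega$. By (8) and induction,

$$
\omega,\Lambda\omega,\dots,\Lambda^{d-2}\omega\in\Omega_1,\qquad\Lambda^{d-1}\omega\in\Omega .
$$

In particular, $\sum_Pc_P^j\omega_P=0$ for $j\in[0,d-1]$. By the invertibility of Vandermonde matrices, the set $\mathcal P'=\{P:\omega_P\ne0\}$ has at least $d+1$ elements. It follows that $\omega,\Lambda\omega,\dots,\Lambda^d\omega$ are independent, and that the first $d$ of them form a basis of $\Omega$.

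We claim that the points $\phi_P$, $P\in\mathcal P'$, are collinear. For any $b\in\mathbb C^m$, (8) gives $\Lambda_b\omega=h(\Lambda)\omega$ for a polynomial $h$ of degree $\delta\le d-1$. If $\delta\ge2$, then $\Lambda^{d-\delta}\omega\in\Omega_1$, and so

$$
\Lambda^{d-\delta}h(\Lambda)\omega=\Lambda_b\Lambda^{d-\delta}\omega\in\Omega .
$$

This would put $\Lambda^d\omega$ in $\Omega$, which is impossible. Hence, for every $b$, $b^{\mathsf T}\phi_P$ is an affine function of $c_P$ on $\mathcal P'$. That is, $\phi_P=\bar\phi+c_P\ell$ on $\mathcal P'$, with $\ell\neq0$.

Let $X$ be the set of nodes that lie in $F_P$ for at least two parts $P\in\mathcal P'$. By (6), $p_X\ell=0$, so nondegeneracy gives $|X|\le m$. On the other hand, since $\sum_P\omega_P=0$, each $\omega_P$ with $P\in\mathcal P'$ is a nonzero dependency among the rows of $p$ indexed by $X\cap F_P$. By nondegeneracy, $|X\cap F_P|\ge m$. Therefore $|X|=m$ and $X\subseteq F_P$ for all $P\in\mathcal P'$. With (7), we obtain

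$$
\kappa(\mathcal P)\ge|\mathcal P'|\ge d+1\ge\sigma(\mathcal P)+2,
$$

contradicting (C2). ∎

### C. Representation of Network Trajectories

We first collect some consequences of Proposition IV.2 for generic $A$. The pair $(A,B)$ is controllable by the Hautus test, so (2) applies. The space $L(\lambda)$ is nondegenerate for every $\lambda\in\mathbb C$.

Moreover, agents $i\notin\mathcal I$ impose no constraint. Such an agent is unactuated and $|F_i|\le m$, so $L(\lambda)_{F_i}=\mathbb C^{|F_i|}$ for all but finitely many $\lambda$. If a relation $\sum_t\eta_t^{\mathsf T}x_{F_i}(t)=0$ holds for all trajectories, testing it on $\lambda^t\xi$ gives $\sum_t\eta_t\lambda^t=0$ for these $\lambda$, so $\eta=0$.

Fix $i_0\in\mathcal I$. Let $\mathcal W$ be the space of families $(\xi^i)_{i\in\mathcal I}$ in $\mathbb C^n$ such that $\xi^{i_0}=0$ and $\xi^i_v=\xi^j_v$ whenever $v\in F_i\cap F_j$. Note that $\dim\mathcal W<n^2$. For $w\in\mathcal D_\tau$, the differences between explanations, $z(t)=(x^i(t)-x^{i_0}(t))_{i\in\mathcal I}$, satisfy

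$$
z(t)\in\mathcal W,\qquad z^i_U(t+1)=A_Uz^i(t). \tag{9}
$$

**Lemma IV.4** *(Agreement of Explanations):* Assume (C1).

1. If $L$ is rigid, the only family in $\mathcal W$ with all its members in $L$ is zero.
2. If $z(t)=0$ at a time $t$ other than the last, then $w$ satisfies (1) at time $t$.

*Proof.* In 1), the family defines a vector $\xi$ with $\xi_{F_i}=\xi^i_{F_i}$, which lies in $L$ by rigidity. It vanishes on $F_{i_0}$, so it is zero by nondegeneracy. Each $\xi^i$ then vanishes on $F_i$, and is zero for the same reason.

In 2), since the $F_i$ cover $\mathcal V$, we have $x^i(t)=x(t)$ for all $i\in\mathcal I$. Given a node $v$, choose $i\in\mathcal I$ with $v\in F_i$, taking $i=v$ if $v\in S$. Then

$$
x_v(t+1)=x^i_v(t+1)=(Ax^i(t)+Bu^i(t))_v=(Ax(t)+Bu(t))_v .\qquad∎
$$

We can now state our main result.

**Theorem IV.5** *(Exactness of the Data-Based Representation):* Under Assumption III.1, the following hold for generic $A$.

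1. If $\mathcal G_c$ satisfies (C2), then for every $\tau\ge1$, the restrictions of the elements of $\mathcal D_{\tau+n^2}$ to their first $\tau$ samples are exactly the trajectories of (1) of length $\tau$.
2. Otherwise, for every $\tau\ge2$, some $w\in\mathcal D_\tau$ has $x(1)\ne Ax(0)+Bu(0)$.

*Proof.* Under (C2), Propositions IV.2 and IV.3 show that $L(\lambda)$ is rigid for every $\lambda\in\mathbb C$. By Lemma IV.4, the system (9) satisfies the hypothesis of Lemma II.2. For $w\in\mathcal D_{\tau+n^2}$, applying that lemma on $[t,t+n^2]$ gives $z(t)=0$ for each $t\in[0,\tau-1]$. Hence $w$ satisfies (1) at these times. Conversely, every trajectory can be extended to a longer one, which lies in $\mathcal D_{\tau+n^2}$.

If (C2) fails, the same propositions give $\lambda\in\mathbb C$ for which $L(\lambda)$ is nondegenerate but not rigid. Take $\xi\notin L(\lambda)$ and $\xi^i\in L(\lambda)$ with $\xi^i_{F_i}=\xi_{F_i}$ for $i\in\mathcal I$. With $0^0=1$, set

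$$
x(t)=\lambda^t\xi,\qquad u_i(t)=\lambda^t\big((\lambda I-A)\xi^i\big)_i,\quad i\in S .
$$

Agent $i\in\mathcal I$ explains this signal by the trajectory with state $\lambda^t\xi^i$, so its real and imaginary parts belong to $\mathcal D_\tau$. Since $R(\lambda)\xi\neq0$, one of them violates (1) at $t=0$. ∎

Condition (C2) follows from a familiar property of the communication graph.

**Proposition IV.6** *(Sufficiency of Connectivity):* If $\mathcal G_c$ is $m$-connected, then it satisfies (C2) and item 2 of Assumption III.1.

*Proof.* All degrees are at least $m$, so $\mathcal I=\mathcal V$ and the partition with one part has $\sigma=0$. Let $\mathcal P$ have $k\ge2$ parts. If $F_P=\mathcal V$ for some part, then each other part contributes at least one to $\sigma$. Thus $\sigma(\mathcal P)\ge k-1\ge\max\{1,\kappa(\mathcal P)-1\}$.

Otherwise, deleting $\partial P=F_P\setminus P$ disconnects $\mathcal G_c$, so $|\partial P|\ge m$ for every part. Hence

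$$
\sigma(\mathcal P)=m+\sum_{P\in\mathcal P}(|\partial P|-m)\ge\max_P|\partial P|\ge1 . \tag{10}
$$

Let $X$ attain $\kappa(\mathcal P)$, let $v\in X$, and let $P_0$ be the part containing $v$. Every other part $P$ with $X\subseteq F_P$ contains a neighbor of $v$. Thus $|\partial P_0|\ge\kappa(\mathcal P)-1$, and the result follows from (10). ∎

## V. Distributed Predictive Control over Mismatched Graphs

The false trajectories in Theorem IV.5 are exponentials. In predictive control, the initial and terminal constraints can be used to exclude such signals, and we show here that the weaker condition (C1) is then the right one.

### A. Equivalent Network Optimization and Stability

Given weights $\alpha_i,\beta_i>0$, let

$$
J(u,x)=\sum_{t=0}^{T-1}\Big(\sum_{i\in\mathcal V}\alpha_ix_i(t)^2+\sum_{i\in S}\beta_iu_i(t)^2\Big).
$$

Let $w^{\rm ini}$ be the trajectory observed on $[-n,-1]$, and let $x^0=Ax^{\rm ini}(-1)+Bu^{\rm ini}(-1)$. The model-based LQR problem is

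$$
\min\ J(u,x)\quad\text{subject to (1)},\quad x(0)=x^0,\quad x(T)=0. \tag{11}
$$

For its data-based counterpart, we take $\tau=T+2n$ and index signals by $[-n,T+n-1]$:

$$
\begin{aligned}
\min_{w,\,g_i}\quad&J(u,x)\\
\text{subject to}\quad&\mathcal H_\tau(w_i^d)g_i=w_i,&&i\in\mathcal V,\\
&w(t)=w^{\rm ini}(t),&&t\in[-n,-1],\\
&x(t)=0,&&t\in[T,T+n-1].
\end{aligned} \tag{12}
$$

This is the formulation of [1] with an initial window of length $n$, and with the terminal constraint held for $n$ samples, as in [4]. The objective is separable, and each constraint involves one agent and its neighbors in $\mathcal G_c$. The *plan* of a feasible point consists of its inputs on $[0,T-1]$ and its states on $[0,T]$.

**Theorem V.1** *(Equivalence with the Model-Based Problem):* Under Assumption III.1, the following hold for generic $A$.

1. If $\mathcal G_c$ satisfies (C1), then (11) and (12) have the same feasible plans, and hence the same optimal plans, for all $T\ge1$ and all $w^{\rm ini}$. For $T\ge n$, applying the first optimal input of (12) at each time step makes the origin globally exponentially stable.
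2. Otherwise, for all sufficiently large $T$ and all $w^{\rm ini}$, problem (12) has a feasible plan that violates (1).

*Proof.* A feasible plan of (11), preceded by $w^{\rm ini}$ and followed by zeros, is a trajectory and is thus feasible for (12).

Conversely, assume (C1), and let $w$ be feasible for (12), with explanations $(u^i,x^i)$. For $i\in\mathcal I$, no nonzero element of any $L(\lambda)$ vanishes on $F_i$. We can therefore apply Lemma II.2 to the equation $x_U(t+1)=A_Ux(t)$ on the subspace $\{\xi:\xi_{F_i}=0\}$, whose dimension is less than $n$. Applying it to $x^i-x^{\rm ini}$ on $[-n,-1]$ and to $x^i$ on $[T,T+n-1]$, we get

$$
x^i(-n)=x^{\rm ini}(-n),\qquad x^i(T)=0 .
$$

Thus $z(-n)=z(T)=0$. Let $\hat z(\lambda)=\sum_{t=-n}^Tz(t)\lambda^{-t}$ for $\lambda\ne0$. Since the boundary terms vanish, (9) gives $\hat z(\lambda)\in\mathcal W$ and $R(\lambda)\hat z^i(\lambda)=0$ for all $i\in\mathcal I$.

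By Propositions IV.2 and IV.3, $L(\lambda)$ is rigid for all but finitely many $\lambda$. Lemma IV.4 then gives $\hat z\equiv0$, so $z$ vanishes on $[-n,T]$ and $w$ satisfies (1) for $t\in[-n,T-1]$. In particular $x(0)=x^0$, and the plan is feasible for (11).

Stability follows by the standard argument [17]. For $T\ge n$, problem (11) is feasible and has a unique optimizer, which is linear in $x^0$. Shifting the optimal plan by one step shows that the optimal cost decreases by at least the stage cost. The state of the linear closed loop is therefore square summable, and so decays exponentially.

For 2), regard $R(\lambda)$ as a matrix over the field $\mathbb R(\lambda)$ of rational functions. Its kernel $L$ has dimension $m$ and projects injectively onto the coordinates in each $F_i$, $i\in\mathcal I$. The count leading to (5) is valid over any field. A partition with $\sigma<0$ thus gives rational vectors $\xi\notin L$ and $\xi^i\in L$ with $\xi^i_{F_i}=\xi_{F_i}$.

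After multiplication by a common nonzero rational function, these vectors are polynomials in $\lambda^{-1}$ without constant term. Their coefficients define sequences $x$ and $x^i$ supported in some interval $[1,T_0-1]$. Each $x^i$ is the state of a trajectory whose input $u^i$ vanishes for $t<0$, whereas $x_U(t+1)\ne A_Ux(t)$ for some $t\in[0,T_0-1]$. Set $u_i=u^i_i$ for $i\in S$. For $T\ge\max\{T_0,n\}$, adding $(u,x)$ to a true trajectory that is feasible for (12) gives the required point. ∎

**Remark V.2** *(Length of the Window):* For bounded communication degree, a window linear in $n$ cannot be avoided in general. Let $\mathcal G_p$ be complete and $\tau\max_i|F_i|\le n-m$. Given $i$, choose $A_U$ so that the nodes of $F_i\cap U$ are the ends of disjoint delay lines with $\tau$ unactuated nodes each. Then every signal $x_{F_i}$ of length $\tau$ occurs in a trajectory. This is a full rank condition, so it holds for generic $A$, and $\mathcal D_\tau$ then places no constraint on $x$. For the horizon $T=n$ that guarantees feasibility in [1], problem (12) uses $\tau=3n$. □

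**Remark V.3** *(Agents with Several States):* Suppose that agent $i$ has $n_i$ states and, if actuated, an input matrix of full column rank, and that the blocks $A_{ij}$, $j\in G_i$, are generic. After local changes of coordinates, each of the $m$ scalar inputs acts on its own state. In both graphs, replace agent $i$ by a clique of $n_i$ scalar agents, each adjacent to all copies of the neighbors of $i$. The constraints of an agent imply those of its copies. Hence the first parts of Theorems IV.5 and V.1 apply whenever the expanded graphs satisfy their hypotheses. In particular, with at least two agents and all $n_i\ge m+1$, it is enough that both graphs be connected. □

### B. Examples

*No measured neighbor is a physical neighbor.* Let $m=2$ and $n\ge6$. Let $\mathcal G_c$ be a ring and $\mathcal G_p$ its complement, which is 3-connected. By Proposition IV.6, the first parts of both theorems apply. For generic weights, the agents compute the centralized optimal input, although none of them measures any other node that acts on it.

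*The connectivity of the coupling graph cannot be lowered.* Let $\mathcal G_p$ be the complete bipartite graph between $S$ and $U$. It is $m$-connected, and $(A,B)$ is generically controllable. Suppose that some $i\in S$ does not measure some $v\in U$. The signal $x(t)=A_{vv}^te_v$, $u_j(t)=-A_{jv}A_{vv}^t$, $j\in S$, is a trajectory with $x_{F_i}=0$. Keep $u_i$ and set all other inputs and all states to zero. The result lies in every $\mathcal D_\tau$, and violates (1) at $t=0$ when $A_{iv}\ne0$. Thus Theorem IV.5 does not extend to $m$-connected coupling graphs.

*The connectivity of the communication graph cannot be lowered.* For $m=1$, a disconnected graph violates (C1). For $m\ge2$, take an $(m-1)$-regular, $(m-1)$-edge-connected graph $\Gamma$ with $k$ nodes. Replace each node by a clique of $m+1$ agents, attaching the edges of $\Gamma$ at distinct agents. The result is $(m-1)$-connected, and the partition into cliques has $\sigma=m-k$. Hence (C2) fails for $\Gamma=K_m$, and (C1) fails for $\Gamma=K_{m-1,m-1}$ when $m\ge3$.

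*The two conditions differ.* Merging two parts $P,P'$ changes $\sigma$ by $m-|F_P\cap F_{P'}|$. Let $m=2$, and let $\mathcal G_c$ consist of two triangles joined by an edge. Merging adjacent parts never increases $\sigma$, so (C1) holds, while (C2) fails by the previous example. The representation contains false trajectories, but the controller is exact.

*The term $\kappa$ is needed.* Let $m=5$, and take cliques $P_0,\dots,P_3$ of six agents each. Join $P_0$ to $P_1,P_2,P_3$ by three disjoint edges. Add five unactuated agents, each with exactly one neighbor in each of $P_1,P_2,P_3$. Then $\mathcal I$ is the union of the cliques. Partitions with at least two parts that split no clique have $\sigma\in\{1,2,4\}$, and merging two parts that meet the same clique strictly decreases $\sigma$. Hence $\sigma\ge1$ for all partitions with at least two parts. However, the partition into the four cliques has $\sigma=1$ and $\kappa=3$, so (C2) fails.

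## VI. Conclusions and Future Work

We have shown that, for generic networks satisfying Assumption III.1, the agents in distributed data-based control need not know or measure their physical neighbors. Exactness of the representation up to a final margin, and of the control problem with extended windows, are each characterized by a condition involving only the communication graph and the number of inputs. Both conditions hold for all $m$-connected communication graphs.

Our results concern exact data and do not bound the conditioning of the Hankel matrices, which may be poor when the information about distant nodes is weak. Quantifying the effect of noise is therefore the main direction for future work. Other open questions are the smallest margin in Theorem IV.5, the complexity of checking (C2), and the case of coupling graphs with small cuts, where the answer can depend on both graphs.
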